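Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Convergence Proof for an Explicit Scheme for a Nonexpansive Semigroup and a Split Equilibrium Problem

We give a short proof of the strong convergence theorem of Zhou and Zhao for a nonexpansive semigroup and a monotone split equilibrium problem that have a common solution in a Hilbert space. Under their assumptions on the operators and constants, it suffices that the step sizes tend to zero with divergent sum, the averaging times tend to infinity, and the resolvent parameters stay away from zero. Their condition on successive step sizes and their additional upper semicontinuity assumption are not needed.

## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is a bounded linear operator. Following Blum and Oettli [1], we associate with a bifunction $F:C\times C\to\mathbb R$ the set of equilibria
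$$EP(F)=\{x\in C: F(x,y)\ge 0\ \ \forall y\in C\}.$$
For bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$, Moudafi's split equilibrium problem [2] asks for a point of
$$\Omega=\{x\in EP(F_1): Ax\in EP(F_2)\}.$$

A nonexpansive semigroup on $C$ is a family $S=(T(t))_{t\ge0}$ of $1$-Lipschitz maps $C\to C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $t\mapsto T(t)u$ is continuous. We write $\operatorname{Fix}(S)$ for its set of common fixed points and
$$M_su=\frac1s\int_0^sT(t)u\,dt\in C,\qquad u\in C,\ s>0,$$
for its means.

In 1997, Shimizu and Takahashi [3] used these means to approximate points of $\operatorname{Fix}(S)$ in norm. In 2010, Cianciaruso et al. [4] combined them with the resolvent of one bifunction. In the same year, Tian [5] studied a fixed point iteration driven by a contraction $f$ and a strongly monotone operator $B$, and Ceng et al. [6] gave a projected version in 2011.

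In 2014, Kazmi and Rizvi [7] treated $\operatorname{Fix}(S)\cap\Omega$ by an implicit method. Zhou and Zhao [8] then proposed the explicit scheme
$$
\begin{aligned}
u_n&=T^{F_1}_{r_n}\big(x_n+\delta A^*(T^{F_2}_{r_n}-I)Ax_n\big),\\
x_{n+1}&=P_C\big[\alpha_n\gamma f(x_n)+(I-\mu\alpha_nB)M_{s_n}u_n\big],
\end{aligned}\tag{1}
$$
where $T^F_r$ is the resolvent recalled in Section 2. Their main result [8, Theorem 14] asserts its strong convergence. The eight-step proof passes through a long estimate of $\|x_{n+1}-x_n\|$. It also calls on the demiclosedness principle, a uniform ergodic lemma from [3], the calculus of averaged maps, and a perturbation bound for resolvents.

Shorter arguments are known for related schemes, beginning with the subsequence method of Maingé [9]; see Aoyama and Kohsaka [10]. The closest to ours is that of Sulaver [11, Lemma 2.2 and Theorem 3.1], from 2026. The theorems in [10, 11] use strong quasinonexpansiveness: if a step barely reduces the distance to a solution, then it barely moves the point. This allows information about $x_n$ to be transferred to $x_{n+1}$. The means $M_{s_n}$ can lack this property (Example 8), so those theorems do not apply directly to (1).

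Our proof makes the transfer unnecessary. We measure the error from the expected limit $x^*$ halfway through the resolvent step, by
$$a_n=\tfrac12\big(\|x_n-x^*\|^2+\|u_n-x^*\|^2\big).$$
In the recursion for $a_n$, the gain from the resolvents and the term to be controlled both refer to $x_{n+1}$. That point is already close to a long mean of the semigroup, so consecutive iterates never have to be compared. (Viewing an anchored iteration from its intermediate points is a familiar idea; see, e.g., [12].) Beyond elementary Hilbert space facts and Banach's contraction principle, we quote only that the resolvents in (1) are well defined.

## 2. Preliminaries

In this section, $C$ is a nonempty closed convex subset of any real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. The metric projection $P_C$ is nonexpansive, and $P_Cx$ is the only point of $C$ with
$$\langle x-P_Cx,\ y-P_Cx\rangle\le0\qquad\forall y\in C.\tag{2}$$

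**Assumption 1** (see [1]). The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for every $r>0$ and $x\in H$ there is exactly one $z\in C$ such that
$$F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C\tag{3}$$
(see [1, 13]). This point is, by definition, $T^F_rx$. In particular, $T_r^Fx=x$ if and only if $x\in EP(F)$.

The next two lemmas are known in substance, and each follows from a single inequality. The first inequality is the monotonicity of the operator associated with $F$ (cf. [14]). The second is the averaging argument of nonlinear ergodic theory (cf. [3, 15]).

**Lemma 2.** *Let $F$ satisfy Assumption 1, and write $T_r=T^F_r$.*

1. *$\langle x-T_rx,\ T_rx-p\rangle\ge0$ for all $x\in H$, $r>0$, and $p\in EP(F)$.*
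2. *$EP(F)$ is closed and convex.*
3. *If $\inf r_n>0$, $z_n\rightharpoonup w$, and $z_n-T_{r_n}z_n\to0$, then $w\in EP(F)$.*

*Proof.* Let $x,w\in H$. Test (3) for $T_rx$ at $T_1w$, test it for $T_1w$ at $T_rx$, and add. By (A2),
$$\Big\langle \frac{x-T_rx}{r}-(w-T_1w),\ T_rx-T_1w\Big\rangle\ge0.\tag{4}$$
The choice $w=p$ gives part 1. Conversely, if a point $p\in H$ satisfies all the inequalities in part 1, the choice $x=p$ shows that $T_rp=p$. Thus $EP(F)$ is an intersection of closed half-spaces. For part 3, put $x=z_n$ and $r=r_n$ in (4). Since $T_{r_n}z_n\rightharpoonup w$, the limit is $-\|w-T_1w\|^2\ge0$. $\square$

**Lemma 3.** *Let $S$ be a nonexpansive semigroup on $C$ with $\operatorname{Fix}(S)\neq\emptyset$. Then $\operatorname{Fix}(S)$ is closed and convex. If $\{u_n\}\subseteq C$ is bounded, $s_n\to\infty$, and $M_{s_n}u_n\rightharpoonup w$, then $w\in\operatorname{Fix}(S)$.*

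*Proof.* For $z\in C$ and $h\ge0$, the function
$$\varphi_{z,h}(x)=\|x-T(h)z\|^2-\|x-z\|^2$$
is continuous and affine. A point $x\in C$ lies in $\operatorname{Fix}(S)$ exactly when $\varphi_{z,h}(x)\le0$ for all $z,h$: use nonexpansiveness in one direction and $z=x$ in the other. Hence $\operatorname{Fix}(S)$ is closed and convex.

Fix $p\in\operatorname{Fix}(S)$ and $u\in C$, and put $k(t)=\|T(t)u-T(h)z\|^2$. Nonexpansiveness gives $k(t+h)\le\|T(t)u-z\|^2$ and $k(t)\le(\|u-p\|+\|z-p\|)^2$. Since $\varphi_{z,h}$ commutes with means,
$$\varphi_{z,h}(M_su)\le\frac1s\int_0^s\big(k(t)-k(t+h)\big)\,dt\le\frac1s\int_0^hk(t)\,dt\le\frac hs\big(\|u-p\|+\|z-p\|\big)^2.$$
Taking $u=u_n$ and $s=s_n$, we obtain $\varphi_{z,h}(w)\le0$ in the limit. Also $w\in C$, because $C$ is weakly closed. $\square$

## 3. Convergence of the Explicit Iterative Method

We keep the standing assumptions of [8]. The map $f:H_1\to H_1$ is $\beta$-Lipschitz with $0<\beta<1$. The map $B:H_1\to H_1$ is $\theta$-Lipschitz and satisfies $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$, where $\theta,\eta>0$. The constants obey
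$$0<\mu<\frac{2\eta}{\theta^2},\qquad 0<\gamma\beta<\tau:=\mu\Big(\eta-\frac{\mu\theta^2}2\Big),\qquad \delta>0,\quad \delta L<1,$$
where $L=\|A\|^2$ is the spectral radius of $A^*A$. Finally, $S$ is a nonexpansive semigroup on $C$, and $\Gamma:=\operatorname{Fix}(S)\cap\Omega\ne\emptyset$.

**Theorem 4.** *Under the standing assumptions, let $F_1$ and $F_2$ satisfy Assumption 1 on $C$ and $Q$, respectively. Suppose that*

- *(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;*
- *(b) $\inf_n r_n>0$, $s_n>0$, and $s_n\to\infty$.*

*Then, for every $x_1\in H_1$, both sequences in (1) converge strongly to the point $x^*=P_\Gamma(I-\mu B+\gamma f)x^*$. This is the only point of $\Gamma$ satisfying*
$$\langle(\gamma f-\mu B)x^*,\ w-x^*\rangle\le0\qquad\forall w\in\Gamma.\tag{5}$$

*Proof.* We may assume $H_1\neq\{0\}$. Put $\kappa=\tau-\gamma\beta>0$ and $y_n=M_{s_n}u_n$.

**(i) The point $x^*$.** For $0<\lambda\le1$, expanding the square and using $\lambda^2\le\lambda$ gives
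$$\|(I-\lambda\mu B)x-(I-\lambda\mu B)y\|^2\le(1-2\lambda\tau)\|x-y\|^2.$$
Hence $\tau\le\frac12$, and $I-\lambda\mu B$ is $(1-\lambda\tau)$-Lipschitz. By Lemmas 2 and 3, $\Gamma$ is closed and convex. The map $P_\Gamma(I-\mu B+\gamma f)$ is $(1-\kappa)$-Lipschitz, so it has exactly one fixed point $x^*$. By (2), its fixed points are precisely the solutions of (5) in $\Gamma$.

Set $v=(\gamma f-\mu B)x^*$ and
$$a_n=\tfrac12\big(\|x_n-x^*\|^2+\|u_n-x^*\|^2\big),\qquad e_n=\tfrac12\big(\|x_n-x^*\|^2-\|u_n-x^*\|^2\big).$$

**(ii) The gain from the resolvents.** Let $d_n=Ax_n-T^{F_2}_{r_n}Ax_n$, so that $u_n=T^{F_1}_{r_n}(x_n-\delta A^*d_n)$. Lemma 2(1), applied first to $F_1$ and then to $F_2$, gives
$$\langle x_n-u_n,u_n-x^*\rangle\ge\delta\langle d_n,Au_n-Ax^*\rangle\ge\delta\|d_n\|^2-\delta\langle d_n,A(x_n-u_n)\rangle.$$
We have $2e_n=\|x_n-u_n\|^2+2\langle x_n-u_n,u_n-x^*\rangle$ and $2\langle d_n,A(x_n-u_n)\rangle\le\|d_n\|^2+L\|x_n-u_n\|^2$. Therefore
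$$2e_n\ge(1-\delta L)\|x_n-u_n\|^2+\delta\|d_n\|^2.\tag{6}$$
In particular, $e_n\ge0$. Since $x^*\in\operatorname{Fix}(S)$, it follows that $\|y_n-x^*\|\le\|u_n-x^*\|\le\|x_n-x^*\|$.

**(iii) The recursion.** We can write $x_{n+1}=P_C(x^*+g_n+\alpha_nv)$ with
$$g_n=\alpha_n\gamma\big(f(x_n)-f(x^*)\big)+(I-\mu\alpha_nB)y_n-(I-\mu\alpha_nB)x^*.$$
By (i) and (ii),
$$\|g_n\|\le\alpha_n\gamma\beta\|x_n-x^*\|+(1-\alpha_n\tau)\|u_n-x^*\|\le(1-\kappa\alpha_n)\frac{\|x_n-x^*\|+\|u_n-x^*\|}2.\tag{7}$$
The last inequality holds because the weights $\alpha_n\gamma\beta\le\frac12\le1-\alpha_n\tau$ have sum $1-\kappa\alpha_n$, and the larger weight multiplies the smaller distance.

Thus $\|x_{n+1}-x^*\|\le(1-\kappa\alpha_n)\|x_n-x^*\|+\alpha_n\|v\|$, and by induction $\|x_n-x^*\|\le\max\{\|x_1-x^*\|,\|v\|/\kappa\}$. So $\{x_n\}$, $\{u_n\}$, and $\{y_n\}$ are bounded. As $y_n\in C$,
$$\|x_{n+1}-y_n\|\le\alpha_n\|\gamma f(x_n)-\mu By_n\|\to0.\tag{8}$$

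Next, (2) yields
$$\|x_{n+1}-x^*\|^2\le\langle g_n+\alpha_nv,\ x_{n+1}-x^*\rangle\le\tfrac12\|g_n\|^2+\tfrac12\|x_{n+1}-x^*\|^2+\alpha_n\langle v,x_{n+1}-x^*\rangle.$$
Here $\|x_{n+1}-x^*\|^2=a_{n+1}+e_{n+1}$, and $\|g_n\|^2\le(1-\kappa\alpha_n)a_n$ by (7). Consequently,
$$a_{n+1}\le(1-\kappa\alpha_n)a_n+\alpha_nb_n,\qquad b_n:=2\langle v,x_{n+1}-x^*\rangle-\frac{e_{n+1}}{\alpha_n}.\tag{9}$$

**(iv) Convergence.** Fix $\varepsilon>0$, and suppose that $b_n>\kappa\varepsilon$ for infinitely many $n$. Along a subsequence of these indices, $x_{n+1}\rightharpoonup w$ for some $w$, and
$$0\le e_{n+1}\le2\alpha_n\langle v,x_{n+1}-x^*\rangle\to0.$$
By (6), $d_{n+1}\to0$ and $x_{n+1}-u_{n+1}\to0$ along this subsequence. Lemma 2(3), applied to $F_1$ at the points $x_{n+1}-\delta A^*d_{n+1}$ and to $F_2$ at the points $Ax_{n+1}$, gives $w\in\Omega$. By (8) and Lemma 3, $w\in\operatorname{Fix}(S)$. But $2\langle v,x_{n+1}-x^*\rangle\ge b_n>\kappa\varepsilon$ implies $\langle v,w-x^*\rangle>0$, which contradicts (5).

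Hence there is $N$ such that $b_n\le\kappa\varepsilon$ for all $n\ge N$. For these $n$, (9) gives
$$a_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(a_n-\varepsilon)\le\dots\le(a_N-\varepsilon)\prod_{j=N}^n(1-\kappa\alpha_j).$$
The product tends to $0$ because $\sum_j\alpha_j=\infty$. Since $\varepsilon$ is arbitrary, $a_n\to0$; that is, $x_n\to x^*$ and $u_n\to x^*$. $\square$

The estimate in (i) is due to Yamada [16], with the constant of [5]. The device of placing the gain, divided by $\alpha_n$, inside $b_n$ appears in [11, Lemma 2.2], with the gain taken at index $n$ rather than $n+1$. The last display is the usual proof of Xu's lemma [17].

*Remark 5.* Theorem 4 contains [8, Theorem 14], read with its evident misprints corrected. There, $\sum\alpha_n=0$ stands for $\sum\alpha_n=\infty$, the limits of $r_n$ and $s_n$ are taken as $n\to\infty$, and $\mu F$ in the variational inequality stands for $\mu B$. The sets $C$ and $Q$ are convex, as in the introduction of [8].

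We have weakened $r_n\to r>0$ to $\inf r_n>0$. We have also dropped the upper semicontinuity of $F_2$ in its first argument, and the requirement that $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$.

The proof also bypasses a gap in [8]. The passage from (52) to (54) there applies Xu's lemma to an error containing $|1-r_{n-1}/r_n|+1/s_{n-1}$. Under the stated hypotheses, this error need be neither summable nor $o(\alpha_n)$.

The two corollaries of [8] follow with the same improvements.

**Corollary 6.** *Theorem 4 remains true when $P_C$ is omitted from (1).*

*Proof.* Step (iii) uses only that $P_C$ is the projection onto a closed convex set containing $x^*$ and all $y_n$. The space $H_1$ is such a set. $\square$

**Corollary 7.** *In Theorem 4, replace the assumptions on $B,\mu,\gamma$ by the following: $B$ is bounded and linear, $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and $0<\gamma\beta<\bar\gamma$. Define $u_n$ as in (1), and let*
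$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)M_{s_n}u_n.$$
*Then both sequences converge strongly to the unique $x^*\in\Gamma$ such that $\langle(\gamma f-B)x^*,w-x^*\rangle\le0$ for all $w\in\Gamma$.*

*Proof.* Choose $\mu>0$ with $\gamma\beta<\bar\gamma-\mu\|B\|^2/2$, and start at an index from which $\alpha_n<\mu$. Apply Corollary 6 with $\eta=\bar\gamma$ and $\theta=\|B\|$, and with $\mu\gamma$ and $\alpha_n/\mu$ in place of $\gamma$ and $\alpha_n$. $\square$

## 4. Application

The following example uses step sizes excluded in [8]. It also exhibits the failure of strong quasinonexpansiveness mentioned in Section 1.

*Example 8.* Let $H_1=\mathbb C$, regarded as a real Hilbert space, and let
$$C=\{\rho e^{i\psi}:\rho\ge0,\ 0\le\psi\le\pi/2\},\qquad T(t)(\rho e^{i\psi})=\rho\exp(ie^{-t}\psi).$$
Each $T(t)$ preserves moduli and does not increase angles, so the semigroup is nonexpansive by the law of cosines. Its common fixed points form the ray $[0,\infty)$.

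Take $H_2=\mathbb R$, $Ax=\operatorname{Re}x$, $Q=(-\infty,1]$, and $F_1=F_2=0$. The resolvents are $P_C$ and $P_Q$, and $\Gamma=[0,1]$. Choose $B=I$, $f\equiv-1+i$, $\eta=\theta=\mu=\gamma=1$, $\beta=1/4$, $\delta=1/2$, and
$$\alpha_n=\frac{2+(-1)^n}{n+3},\qquad r_n=1,\qquad s_n=2^n.$$
Then $\sum|\alpha_{n+1}-\alpha_n|=\infty$ and $\alpha_n/\alpha_{n+1}\not\to1$. Nevertheless, by Theorem 4, the scheme (1) converges from every starting point to $x^*=P_{[0,1]}(-1+i)=0$.

Now consider the point $i$. The resolvent step leaves it fixed, while $T(t)i\to1$ and hence $M_{s_n}i\to1$. Therefore
$$|i-x^*|-|M_{s_n}i-x^*|\to0,\qquad\text{whereas}\qquad|i-M_{s_n}i|\to\sqrt2.$$
So the maps that send $x_n$ to $M_{s_n}u_n$ do not form a strongly quasinonexpansive sequence.
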